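\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}
\begin{frontmatter}

\title{A note on the computational universality of line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Cheng and Jiang append an Armijo extrapolation to an abstract descent method and study its convergence. We ask whether the decisions of this search can be predicted. We show that, applied to gradient descent on a strongly convex quadratic, it can simulate any two-counter machine. Four variables suffice for the usual geometric trial values if the gradient step varies periodically by an arbitrarily small amount, and the linear convergence rate is then uncomputable. Five variables suffice for a constant gradient step and a suitable finite list of trial values. For $\ell_0$ regularized least squares, the unmodified search can produce a basin of attraction that, inside an open set, is nowhere dense and has almost full measure. None of this can happen without the search.
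\end{abstract}

\end{frontmatter}

\section{Introduction}
A line search is usually regarded as a harmless addition to a descent method: it compares a few function values and keeps a better point. Sun, Cheng and Jiang \cite{SCJ} study this addition for the problem $\min_{x\in\R^N}\Phi(x)$. They start from a basic method, Algorithm B, that satisfies the sufficient decrease and relative error conditions of \cite{ABS}. Given $\alpha>0$ and a \emph{trial list} $1\ge s_1>\dots>s_J>0$, the $k$-th iteration of their \textbf{Algorithm 1} has two steps.

\textbf{Step 1} Apply Algorithm B at $x^k$, call the result $y^k$, and put $d^k=y^k-x^k$.

\textbf{Step 2} Let $\eta_k$ be the largest $t$ in the list with
\begin{equation}\label{armijo}
\Phi(y^k+td^k)\le\Phi(y^k)-\alpha t\|d^k\|_2^2,
\end{equation}
or $\eta_k=0$ if there is none. Put $x^{k+1}=y^k+\eta_kd^k$.

In \cite{SCJ} the list is geometric and consists of the powers $\eta^m$ with $m\le M$. Their analysis contains two quantities that depend on the whole future of the run. One is $\eta_+=\inf_k\eta_k$, which enters the descent constant of their Lemma 3.1. The other is the iteration after which the support stops changing when Algorithm B is iterative hard thresholding (IHT), on which their Lemma 4.1 rests. They also observe numerically that the search speeds up convergence. Can these quantities, or the resulting convergence rate, be computed from the data?

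For a quadratic objective one would expect so. Exact line search on a quadratic settles into a two-cycle of directions \cite{Akaike,Forsythe}. The test \eqref{armijo} is that of the boosted DC algorithm \cite{AFV}, for which worst-case rates are available \cite{AKT}. Support identification times of proximal gradient methods have explicit bounds under strong convexity and nondegeneracy \cite{NSH}. On the other hand, chaotic behaviour has been found for relaxed and lagged steepest descent \cite{PWZ,DA}, and fractal convergence regions for large steps on nonconvex losses \cite{LM}. The closest result we know is that of Welper \cite{Welper}, who makes gradient descent trace a Turing machine by building the machine into the loss. Noncomputability of the minimizer itself is studied in \cite{LBK}. We know of no earlier universality result for a line search on a convex quadratic, where the minimizer is explicit and the test \eqref{armijo} is the only nonlinearity.

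In this paper we answer the question negatively. Let Algorithm B be the gradient step $y^k=x^k-\nabla f(x^k)/h_k$ on a quadratic $f$, with $h_k$ larger than the Lipschitz constant of $\nabla f$. We prove that Algorithm 1 can simulate any two-counter machine in two settings, both with condition number arbitrarily close to $1$. In the first, $N=4$, the search parameters are arbitrary rationals, and $h_k$ is periodic and almost constant (Theorem \ref{periodic}). In the second, $N=5$, $h_k$ is constant, and the list is chosen by us, so that the method iterates a single map (Theorem \ref{stationary}). For IHT we show that the identification time is always computable without the search, and that the search destroys this property. For the exact algorithm of \cite{SCJ} this failure holds in the real-number model, because a basin of attraction can be riddled in the sense of \cite{AYYK} (Theorem \ref{riddled}).

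We borrow three general ideas: the study of the normalized gradient \cite{Akaike,PWZ}, the simulation of machines by piecewise affine maps \cite{KCG}, and the steering of chaotic orbits by small controls \cite{OGY}.

Section 2 collects the tools. Section 3 proves the two universality theorems. Section 4 treats IHT, and Section 5 states what remains open.

\section{Preliminaries}
\begin{definition}
A \emph{two-counter machine} has a finite set $Q$ of states and two counters $n_1,n_2\in\mathbb N$. Each state tests whether one specified counter is zero. Each outcome has an instruction, which adds a vector $v\in\{-1,0,1\}^2$ to the counters and names the next state. Counters never become negative. The machine \emph{halts on $n$} if, from the initial state $q_0$ and counters $(n,0)$, it reaches a distinguished state $q_{\rm h}\ne q_0$. The instructions of $q_{\rm h}$ change nothing.
\end{definition}

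\begin{proposition}[{\cite[Chapter 14]{Minsky}}]\label{minsky}
There is a two-counter machine for which no algorithm decides, given $n$, whether it halts on $n$.
\end{proposition}

We also use three classical facts.
\begin{enumerate}
\item (Tarski \cite{BCR}.) A finite system of polynomial equations and inequalities with real algebraic coefficients that has a real solution has a real algebraic one. In particular, isolated solutions are algebraic.
\item (Kronecker \cite[Theorem 444]{HW}.) If the entries of $\chi\in\R^3$ are linearly independent over $\mathbb Q$ and $p\in\R^3$, then $\operatorname{dist}(p+t\chi,\mathbb Z^3)\to0$ along some sequence $t\to+\infty$.
\item (\cite{BSS}.) A \emph{real-number machine} performs exact arithmetic and comparisons, with finitely many real constants. The inputs that it accepts form a countable union of semialgebraic sets.
\end{enumerate}
Let $\LL$ be the set of logarithms of positive algebraic numbers. It is a dense $\mathbb Q$-subspace of $\R$.

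Throughout, $f(x)=\frac12\langle x-x^*,G(x-x^*)\rangle$, where $G$ is symmetric with eigenvalues $a_i>0$. We write $g_i$ for the coordinates of $\nabla f(x)$ in an orthonormal eigenbasis. The \emph{quadratic run} is Algorithm 1 with $\Phi=f$ and $y^k=x^k-\nabla f(x^k)/h_k$.

\begin{proposition}\label{rule}
In a quadratic run, at a point $x^k\ne x^*$, the trial $t$ passes \eqref{armijo} if and only if
\[
\Big(1+\frac t2\Big)\frac{\sum_i a_ig_i^2}{\sum_i g_i^2}\le h_k-\alpha .
\]
The iteration multiplies $g_i$ by $1-(1+\eta_k)a_i/h_k$.
\end{proposition}
\begin{proof}
With $d=d^k$ we have $\nabla f(y^k)=Gd-h_kd$. Hence
$f(y^k+td)-f(y^k)=t\big[(1+t/2)\langle d,Gd\rangle-h_k\|d\|_2^2\big]$.
The second claim follows from $x^{k+1}=x^k+(1+\eta_k)d$.
\end{proof}

\section{Universality analysis}
Fix a rational $\alpha>0$ and a rational trial list, for example a geometric one. Put $s=s_1$ and $s'=s_2$, with $s'=0$ if $J=1$, and define
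\[
a=\frac{2\alpha}{s},\qquad h_*=(1+s)a,\qquad \kappa=\frac{1+s}{1+s/2}\in(1,2),\qquad c=\frac{1+s}{1+s'}>1 .
\]
We write $a_i=a+\mu_i$, $h_k=(1+s)(a+u)$, $\hat u=c(a+u)-a$ and $\bar\mu=\sum_i\mu_ig_i^2/\sum_ig_i^2$.

\begin{lemma}\label{twoway}
Let $|u|$ and all $|\mu_i|$ be small enough. Then $h_k>\|G\|_2$. If $\bar\mu\le\kappa u$, then $\eta_k=s$ and $g_i$ is multiplied by $(u-\mu_i)/(a+u)$. Otherwise $\eta_k=s'$ and $g_i$ is multiplied by $(\hat u-\mu_i)/(a+\hat u)>0$.
\end{lemma}
\begin{proof}
The test of Proposition \ref{rule} reads $(1+t/2)(a+\bar\mu)\le(1+s/2)a+(1+s)u$. For $t=s$ this is $\bar\mu\le\kappa u$. For $t=s'$ it holds whenever $u$ and $\bar\mu$ are small. The multipliers follow by substitution, and $\hat u$ is close to $(c-1)a>0$.
\end{proof}

For the first construction take $N=4$ and small numbers
\[
0<\mu_0<\mu_1<\mu_2<\mu_3<\kappa\mu_0
\]
such that each $a_i$ is the square of a rational. We use the coordinates
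\[
z_0=\log|g_0|,\qquad z_i=\log|g_i/g_0|\quad(i=1,2,3).
\]
A \emph{program} is a finite sequence of iterations with prescribed algebraic values $u\in(0,\mu_3)$, different from the $\mu_i$. Each iteration translates $z$ by one of two vectors. When describing a program, we ignore any constant that it adds to $z_0$ for all $z$ alike.

\begin{lemma}[Shifts]\label{shift}
For every $w\in\LL^3$ there is a program that adds $w$ to $(z_1,z_2,z_3)$ for all $z$ and preserves the sign of $g_0$.
\end{lemma}
\begin{proof}
Put $w_0=0$, and let $p$ be the polynomial of degree at most three with $p(\mu_i)=(-1)^ie^{w_i}$. It has an algebraic root $u_l\in(\mu_{l-1},\mu_l)$ for $l=1,2,3$. Use these three values of $u$. Since $\kappa u_l>\mu_3\ge\bar\mu$, the first trial always passes. Thus $g_i/g_0$ is multiplied by $p(\mu_i)/p(\mu_0)$, and the three multipliers of $g_0$ are positive.
\end{proof}

Let $U=(\mu_0/\kappa,\mu_1/\kappa)$, which lies below $\mu_0$. For $u\in U$ define
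\[
E_i(u)=\log\frac{c(\mu_i-u)}{\hat u-\mu_i},\qquad D=(D_0,D_1,D_2,D_3)=(E_0,\,E_1-E_0,\,E_2-E_0,\,E_3-E_0).
\]
By Lemma \ref{twoway}, $D(u)$ is the translation for $\eta_k=s$ minus the translation for $\eta_k=s'$. Note that $D_1>0$.

\begin{lemma}[Gates]\label{gate}
Let $u\in U$ be algebraic, $i\in\{1,2,3\}$ and $C\in\LL$. Let $X$ be a set on which $z_1,z_2,z_3$ are bounded above and $z_i$ is bounded away from $C$. There is a program that, on a uniform neighbourhood of $X$, adds $D(u)$ and reverses the sign of $g_0$ when $z_i<C$, and does neither when $z_i>C$.
\end{lemma}
\begin{proof}
Since $\mu_0<\kappa u<\mu_1$, the first trial passes exactly when
\[
\sum_{j=1}^3\frac{\mu_j-\kappa u}{\kappa u-\mu_0}\,e^{2z_j}\le1,
\]
and the coefficients are positive. A preliminary shift turns this condition into $\sum_je^{2(z_j-C_j)}\le1$, for any $C_1,C_2,C_3\in\LL$ we like. Take $C_i=C$ and the other two large. Near $X$ the condition is then equivalent to $z_i<C$. After the iteration, apply a shift that cancels both the preliminary shift and the translation for $\eta_k=s'$. The multiplier of $g_0$ is negative exactly when $\eta_k=s$.
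\end{proof}

The rational functions $E_0',\dots,E_3'$ are linearly independent, because only $E_i'$ has a pole at $\mu_i$. Hence there are rational $u^1,\dots,u^4\in U$ such that the vectors $D'(u^l)$ form a basis of $\R^4$. We number them so that $D_1'(u^1)\ne0$. Let $U'\subset U$ be a compact neighbourhood of these points. Choose a positive $\omega\in\LL$ so small that $D_1>2\omega$ on $U'$, and that $D_1(u)-D_1(u^1)$ takes every value in $[-2\omega,2\omega]$ on $U'$.

Call a set \emph{layered} if $z_2,z_3$ are bounded above on it and $z_1$ takes finitely many values $\ell_1<\dots<\ell_r$, all in $\LL\cap(-\omega,\omega)$. Its $j$-th \emph{layer} is the part where $z_1=\ell_j$.

\begin{lemma}\label{layers}
Given a layered set and vectors $w^1,\dots,w^r\in\LL^4$ with $|\ell_j+w^j_1|<\omega$, there is a program that translates the $j$-th layer by $w^j$ for every $j$.
\end{lemma}
\begin{proof}
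Let $v_1,\dots,v_r,v_*\in U'$ be algebraic. For $j=1,\dots,r$ in turn, apply a gate that adds $D(v_j)$ when $z_1<C$, with $C$ slightly above $\ell_j$. A layer that has moved lies above $\omega$, so the $j$-th gate moves only the $j$-th layer. Finish with the shift by $-D(v_*)$. We call this program a \emph{pass}. It translates the $j$-th layer by $D(v_j)-D(v_*)$.

Suppose first that all $w^j_1=0$. By the inverse function theorem, for a large integer $m$ the equation
\[
\sum_{l=1}^4\big(D(v_{j,l})-D(u^l)\big)=\frac{w^j}{m}
\]
has an isolated solution with $v_{j,l}=u^l+O(1/m)$. Exponentiating gives polynomial equations with algebraic coefficients, so this solution is algebraic. Four passes now translate the $j$-th layer by $w^j/m$. For large $m$ the layers stay distinct and inside $(-\omega,\omega)$ between these passes, and afterwards $z_1$ has its original value. Repeat the four passes $m$ times.

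In general, choose $v_j\in U'$ with $D_1(v_j)-D_1(u^1)=w_1^j$. It is algebraic, since $e^{D_1}$ is a nonconstant rational function over $\mathbb Q$. Translate by $w^j-D(v_j)+D(u^1)$ using the first case, and then apply one pass.
\end{proof}

\begin{theorem}[Universality with a prescribed search]\label{periodic}
Let a two-counter machine and $\varepsilon>0$ be given. There are a rational diagonal $4\times4$ matrix $G$ with $\|G-aI\|_2<\varepsilon$, an algebraic sequence $h_k>\|G\|_2$ of some period $P$ with $\min_kh_k=h_*$ and $\max_kh_k<h_*+\varepsilon$, distinct numbers $\ell_q$ $(q\in Q)$, and numbers $0<r_1<r_2$ with the following properties. Start the quadratic run with gradient $\varsigma(1,1,2^{-n},1)$, where $\varsigma>0$ and $n\in\mathbb N$.
\begin{enumerate}
\item[(a)] If the machine on input $n$ has state $q$ and counters $(n_1,n_2)$ after $j$ steps, then at iteration $jP$
\begin{equation}\label{code}
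(z_1,z_2,z_3)=(\ell_q,\,-n_1\log2,\,-n_2\log2).
\end{equation}
\item[(b)] The limit $\lim_k\|x^k-x^*\|_2^{1/k}$ equals $r_1$ if the machine halts on $n$, and $r_2$ otherwise.
\item[(c)] The machine halts on $n$ if and only if $g_0<0$ at some iteration $k$ with $h_k=h_*$.
\end{enumerate}
Moreover, there is $\delta>0$, independent of $n$, such that relative errors of at most $\delta$ in the entries of the initial gradient affect neither the sequence $\eta_k$ nor (b) and (c).
\end{theorem}
\begin{proof}
Choose distinct $\ell_q\in\LL\cap(-\omega,\omega)$, with $\ell_{q_0}=0$ and with $\ell_{q_{\rm h}}$ the smallest. The points \eqref{code}, with $z_0$ arbitrary, form a layered set. One period consists of four parts.

First, apply an idle pass, in which all parameters equal $u^1$. Its first gate moves only the halting layer. Directly after this gate insert a \emph{probe}, namely one iteration with $u=0$. Here the first trial always fails, because $\bar\mu>0$. Follow the probe by a shift that cancels its translation.

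Second, test the counters. Apply the gate that adds $D(u)$ when $z_2<-\frac12\log2$, then the gate that adds $D(u^1)$ when $z_1<\omega$, and then the shift by $-D(u^1)$. Exactly one of the two gates moves each point. The points with $n_1>0$ are translated by $D(u)-D(u^1)$, and the others return to their place. For algebraic $u\ne u^1$ close to $u^1$, this splits every layer in two. Repeat with $z_3$ in place of $z_2$ and with $u$ much closer to $u^1$. The layers now correspond to the triples formed by a state and the outcomes of the two tests. Each layer has been displaced by a known vector in $\LL^4$.

Third, use Lemma \ref{layers} to undo these displacements and carry out the appropriate instruction on each layer. At the same time subtract $\log2$ from $z_0$ on the layers that came from $q_{\rm h}$.

Fourth, note that each pass and each counter test reverses the sign of $g_0$ exactly once, on every layer. Append an idle pass if necessary, so that the period preserves this sign.

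This proves (a). Over one period $z_0$ changes by a constant $\log R$ before halting, and by $\log(R/2)$ afterwards. The changes within a period are bounded. Since $z_1,z_2,z_3$ are bounded above, $\|x^k-x^*\|_2$ is comparable to $|g_0|$. So (b) holds with $r_1=(R/2)^{1/P}$ and $r_2=R^{1/P}$. The probes are the only iterations with $h_k=h_*$, and $g_0<0$ at a probe exactly when the preceding gate has moved the point. This gives (c).

Finally, a period contains finitely many gates, each valid on a uniform neighbourhood, and all other decisions are independent of $z$. Translations do not enlarge an initial error in $z$. Hence a small enough error changes no decision.
\end{proof}

\begin{remark}
Take the machine of Proposition \ref{minsky}. For one fixed quadratic and one fixed method, no algorithm can then approximate the convergence rate within $(r_2-r_1)/3$ from a rational starting point. Without the search, the rate from all the starting points above is simply $\prod_{k<P}(1-a_0/h_k)^{1/P}$.
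\end{remark}

We next remove the dependence on time. Let $N=5$, with indices $-,+,1,2,3$, and let $\mu_\pm=\pm1$ and $-1<\mu_1<\mu_2<\mu_3<1$. We reuse the letters $\mu,u,z$ with a new scaling. For $0<\epsilon<1/14$ put
\[
h=\frac{\alpha}{2\epsilon},\qquad a_i=h(1-4\epsilon+\epsilon\mu_i)<h .
\]
We describe a trial value $t\in(0,1)$ by its \emph{label} $u\in(-3,3)$, where $1/(1+t)=1-4\epsilon+\epsilon u$. By Proposition \ref{rule}, the search selects the smallest label in the list with
\begin{equation}\label{select}
u\ge\psi_\epsilon(\bar\mu),\qquad \psi_\epsilon(\xi)=\frac{(2-4\epsilon)\xi}{1-\epsilon\xi}.
\end{equation}
It then multiplies $g_i$ by $u-\mu_i$, up to a common factor. Put
\[
\xi=\frac{g_+^2-g_-^2}{g_+^2+g_-^2},\qquad e^{2z_i}=\frac{g_i^2}{g_+^2+g_-^2}\quad(i=1,2,3).
\]
The label $u$ sends $(\xi,z)$ to $(F(\xi,u),z+W(\xi,u))$, where
\[
\frac{1+F}{1-F}=\frac{1+\xi}{1-\xi}\Big(\frac{u-1}{u+1}\Big)^2,\qquad
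W_i=\log|u-\mu_i|-\tfrac12\log(u^2-2u\xi+1).
\]
Moreover,
\begin{equation}\label{tie}
\bar\mu-\xi=\frac{\sum_{i=1}^3(\mu_i-\xi)e^{2z_i}}{1+\sum_{i=1}^3e^{2z_i}} .
\end{equation}
The variable $\xi$ will record the position in the program. The $z_i$ will be very negative, so that they influence the search only by breaking ties.

Let $\Pi z=(z_1-z_2,z_3-z_2)$. If the state $q$ tests the first counter, put $I_q=(\mu_1,\mu_2)$ and $\sigma_q=(\frac12,-\frac12)$, and give the outcome ``zero'' the sign $-$. If it tests the second, put $I_q=(\mu_2,\mu_3)$ and $\sigma_q=(-\frac12,\frac12)$, and give that outcome the sign $+$. The outcome ``nonzero'' gets the opposite sign.

A \emph{path} is a finite sequence of \emph{nodes} $\xi_j\in(-1,1)$ with $\xi_{j+1}=F(\xi_j,u_j)$, for labels $u_j$ different from all five $\mu_i$. Its \emph{weight} is $\sum_jW(\xi_j,u_j)$.

\begin{definition}
A \emph{wiring} consists of a number $K>0$, \emph{test points} $\tau_q\in I_q$ with labels $u_q^-=\psi_\epsilon(\tau_q)<u_q^+$, and one path for each state and outcome, subject to three conditions.
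\begin{enumerate}
\item[(W1)] $e^K|\mu_i-\tau_q|>4$ for all $q$ and $i=1,2,3$.
\item[(W2)] Suppose the outcome $\pm$ of $q$ adds $v$ and leads to $q'$. Its path starts at $\tau_q$ with label $u_q^\pm$ and ends at $\tau_{q'}$. Its weight $w$ satisfies $\Pi w=K(\sigma_{q'}-\sigma_q-v)$ and $w_2<0$.
\item[(W3)] Each interior node $\xi$ differs from the test points and has a single label $u>\psi_\epsilon(\xi)$, even if it lies on several paths. The \emph{cells} $[\psi_\epsilon(\xi),u]$ of these nodes and the cells $[u_q^-,u_q^+]$ are pairwise disjoint.
\end{enumerate}
\end{definition}

\begin{lemma}\label{wiring}
Every two-counter machine has a wiring with arbitrarily small $\epsilon>0$, in which $\epsilon$, $e^K$, the $\mu_i$, the nodes and the labels are algebraic.
\end{lemma}
\begin{proof}
We first take $\epsilon=0$ and also allow \emph{free} nodes, which have label $2\xi$ and a one-point cell. At a free node
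\[
F(\xi,2\xi)=T(\xi):=4\xi^3-3\xi,\qquad W_i(\xi,2\xi)=\log|2\xi-\mu_i| .
\]
Since $T(\cos\phi)=\cos3\phi$, the map $T$ has three inverse branches on $[-1,1]$, and each divides distances in $\phi$ by $3$. The critical points $\pm\frac12$ are sent to the fixed points $\mp1$, so they lie on none of the orbits used below.

\emph{1. Three cycles.} Consider the cycles $\Gamma_2=\{0\}$, $\Gamma_3=\{\cos\frac{2\pi}5,\cos\frac{4\pi}5\}$ and $\Gamma_1=-\Gamma_3$, with multipliers $-3,-9,-9$. Take the base points $(p_1,p_2,p_3)=(-\cos\frac{2\pi}5,0,\cos\frac{2\pi}5)$ and put $\mu_j=2p_j+t_j$ with small $t_j>0$. One turn around $\Gamma_j$ has weight $C^j=(\log t_j)e_j+O(1)$, where $e_j$ is the $j$-th unit vector. So the $C^j$ form a basis, and
\[
\sum_j\chi_jC^j=-(1,1,1)\qquad\text{with}\qquad\chi_j=\frac{1+o(1)}{\log(1/t_j)}>0 .
\]
By this formula, the $\chi_j$ are linearly independent analytic functions of $(t_1,t_2,t_3)$ on a small open cube. For almost every point of the cube, their values are therefore independent over $\mathbb Q$ and no $\mu_j/2$ is eventually periodic under $T$. Fix such a point. By Kronecker's theorem, for every $w\in\R^3$ there are integers $N_1,N_2,N_3\to\infty$ and reals $t\to\infty$ with
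\begin{equation}\label{kron}
\sum_jN_jC^j=w-t(1,1,1)+o(1).
\end{equation}

Let $B_j$ be the composition of inverse branches that goes once around $\Gamma_j$ and fixes $p_j$. For $i\ne j$, the points $B_i^mp_j$, $m\ge0$, lie on an orbit that comes from $\Gamma_i$ and lands on $\Gamma_j$. Let $S$ be the union of these six orbits and the cycles. It is compact and countable. The points $B_i^mp_j$ approach $p_i$ from alternating sides, because the multipliers are negative. Consequently, if $T^l\xi=p_i$, then on each side of $\xi$ there are points $\xi'$, arbitrarily close to $\xi$, with $T^l\xi'=B_i^mp_j$ for some $m$. We call such a point a \emph{detour to $\Gamma_j$}. Its orbit follows that of $\xi$ closely for $l$ steps and then lies in $S$.

\emph{2. Test points.} Choose $\tau_q\in I_q$ so that the points $T^j\tau_q$ $(q\in Q,\ 0\le j\le4)$ are distinct and outside $S$. This is an open dense condition. The points that first reach $0$ after exactly $l$ steps become dense as $l\to\infty$, so we may also require that all $\tau_q$ do so for one $l\ge5$. Fix $K$ satisfying (W1), with $e^K$ rational.

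Let $S'$ consist of $S$, the points $B_2^m\tau_q$ with $m\ge1$, and the points $T^j\tau_q$ with $j\ge5$. It is compact and consists of eventually periodic points. Comparing the times needed to reach $0$ shows that it contains no $T^j\tau_q$ with $j\le4$. Fix a compact neighbourhood $\mathcal N\subset(-1,1)$ of $S'$ that avoids these points and the $\mu_i/2$.

\emph{3. The beginning of each path.} The label $u_q^-=2\tau_q$ starts an orbit that lands on $\Gamma_2$. Since $\partial F/\partial u\ne0$, we can choose $u_q^+$ slightly larger so that $F(\tau_q,u_q^+)$ is a detour to $\Gamma_3$. On each of these $2|Q|$ orbits, call the four nodes after the test point the \emph{tuning nodes}. All tuning nodes are distinct.

Now give each tuning node $\xi$ a label that exceeds $2\xi$ by a much smaller positive amount, moving the subsequent nodes accordingly. The fifth node is a nonconstant continuous function of the four amounts, and tends to its old position as they tend to zero. We can thus choose them so that the fifth node is a detour to $\Gamma_1$. If all changes are small enough, the test and tuning cells have positive length, are pairwise disjoint, and avoid $2\mathcal N$. The free orbits of the fifth nodes lie in the interior of $\mathcal N$.

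\emph{4. Completing a path.} Suppose the path must end at $\tau_{q'}$. Take the point $B_1^{N_1}B_3^{N_3}B_2^{N_2}\tau_{q'}$ and pull it back along the inverse branches that lead from $p_1$ to the fifth node. As $\min_jN_j\to\infty$, the resulting point tends to the fifth node, and its free orbit stays in $\mathcal N$ until it reaches $\tau_{q'}$. The inverse branches contract and $W(\xi,2\xi)$ is Lipschitz on $\mathcal N$. Summing geometric series shows that this orbit has weight $C^0+\sum_jN_jC^j+o(1)$, for a fixed vector $C^0$. By \eqref{kron} we can make the total weight satisfy $w_2\to-\infty$, while the error in $\Pi w$ and the mismatch at the fifth node tend to zero.

These errors can be removed by a small change of the four tuning labels $u_1,\dots,u_4$. Indeed, the value of $\log\frac{1+\xi}{1-\xi}$ at the fifth node and the vector $\Pi w$ depend on these labels through
\[
\sum_{j=1}^4\Big(2\log\Big|\frac{u_j-1}{u_j+1}\Big|,\ \log\Big|\frac{u_j-\mu_1}{u_j-\mu_2}\Big|,\ \log\Big|\frac{u_j-\mu_3}{u_j-\mu_2}\Big|\Big).
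\]
This map does not depend on the $N_j$, and it is a submersion. Otherwise a nontrivial combination of the independent functions
\[
\frac1{u^2-1},\qquad\frac1{(u-\mu_1)(u-\mu_2)},\qquad\frac1{(u-\mu_3)(u-\mu_2)}
\]
would vanish at four distinct points, although its numerator has degree at most three. We thus obtain (W1)--(W3) for $\epsilon=0$, except that the free nodes have one-point cells.

\emph{5. Passing to $\epsilon>0$.} Keep $\tau_q$ and $u_q^+$, and set $u_q^-=\psi_\epsilon(\tau_q)$. Give each free node $\xi$ the label $\psi_\epsilon(\xi)+\epsilon$, and recompute these finitely many nodes backwards from the test points. This is possible for small $\epsilon$ because $T'\ne0$ at each of them. Distinct nodes stay distinct. Two paths that share a free node share all later nodes, so shared nodes stay shared. The new errors tend to zero with $\epsilon$, and the tuning labels remove them as before. This gives a wiring.

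Once $K$ and the pattern of shared nodes are fixed, all requirements, including any rational upper bound on $\epsilon$, are semialgebraic over $\mathbb Q$. Hence there is an algebraic wiring.
\end{proof}

\begin{theorem}[Universality with a constant step]\label{stationary}
Let a two-counter machine, a rational $\alpha>0$ and $\varepsilon>0$ be given. There are a diagonal $5\times5$ matrix $G$ with condition number below $1+\varepsilon$, a constant $h>\|G\|_2$, and a finite trial list with two marked entries, all algebraic, with the following property. From $n$ one can compute an algebraic initial gradient such that the quadratic run simulates the machine on $n$, and some $\eta_k$ is a marked entry if and only if the machine halts on $n$.
\end{theorem}
\begin{proof}
Take the wiring of Lemma \ref{wiring} with $\epsilon$ small. Let the list consist of all its labels, and mark $u^\pm_{q_{\rm h}}$. Encode a configuration by
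\[
\xi=\tau_q,\qquad\Pi z=K\big(\sigma_q-(n_1,n_2)\big),
\]
and start with $z_2=-Z$ for a large $Z\in\LL$. As long as the run follows the wiring, (W2) gives $z_i\le-Z+O(1)$, uniformly in $n$ and in time. By \eqref{tie}, $\bar\mu$ is then as close to $\xi$ as we wish. So at an interior node, \eqref{select} and (W3) select the label of that node.

At $\tau_q$ the search selects $u_q^-$ if \eqref{tie} is negative and $u_q^+$ if it is positive. The largest of $z_1,z_2,z_3$ exceeds the other two by at least $K/2$, so by (W1) its term determines the sign. If the tested counter is nonzero, the largest is $z_2$. If it is zero, the largest is $z_1$ for the first counter and $z_3$ for the second. Since $\tau_q\in I_q$, the sign of \eqref{tie} is in each case the sign of the outcome. By (W2) the selected path ends at the code of the next configuration, and the theorem follows by induction.
\end{proof}

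\section{Application}
We turn to the application in \cite{SCJ}, the minimization of
\[
\Phi^0(x)=\tfrac12\|b-Ax\|_2^2+\lambda\|x\|_0 .
\]
Here Algorithm B is IHT \cite{BD}. It forms $x^k-A^\top(Ax^k-b)/h_k$, with $h_k>\|A\|_2^2$, and obtains $y^k$ by deleting the entries of modulus below $\sqrt{2\lambda/h_k}$. \textbf{Algorithm 2} is Algorithm 1 for this choice, and \emph{plain IHT} is the iteration $x^{k+1}=y^k$. We allow $h_k$ to be periodic; in \cite{SCJ} it is constant. The \emph{identification time} is the first index from which $\operatorname{supp}(x^k)$ is constant. We first record that plain IHT is predictable, with no assumption of nondegeneracy.

\begin{proposition}\label{plain}
The identification time of plain IHT is computable from $x^0$ by a real-number machine, and by a Turing machine when the data and $x^0$ are algebraic. Almost every $x^0$ has a neighbourhood on which the supports of $x^1,x^2,\dots$ do not depend on the starting point.
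\end{proposition}
\begin{proof}
Sufficient decrease \cite{ABS,BD} gives $\|x^{k+1}-x^k\|_2\to0$. The nonzero entries of $x^k$, $k\ge1$, are bounded away from zero. So the sign pattern is eventually constant.

It suffices to decide, for $k=1,2,\dots$ in turn, whether the pattern of $x^k$ persists forever. While it persists, the iteration is gradient descent for least squares on the support $\Sigma$. Diagonalize $A_\Sigma^\top A_\Sigma$; for the real-number machine, the finitely many decompositions are stored as constants. On each residue class modulo the period, persistence becomes a finite set of sign conditions, for all $j\ge0$, on sums $\sum_lc_l\theta_l^j$ with distinct $\theta_l\in(0,1]$. Unless all $c_l$ vanish, the nonzero term with the largest $\theta_l$ dominates from a computable index on. Hence the conditions are decidable.

The starting points with a given sequence of sign patterns form an intersection of half-spaces. There are countably many such convex sets, and the boundary of each has measure zero.
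\end{proof}

Fix again a rational $\alpha$ and a rational list, with $s,a,h_*,\kappa$ as in Lemma \ref{twoway}. Number the coordinates from $0$, and put
\[
x^*=(1,2,\dots,2),\qquad G=A^\top A,\qquad b=Ax^*,\qquad\lambda=\tfrac12\min_kh_k .
\]
Let $\bar x$ be the minimizer of $f$ on the hyperplane $\{x_0=0\}$. We say that a quadratic run \emph{exits} if $y^k_0<1$ at some iteration at which $h_k$ is minimal.

\begin{lemma}\label{exit}
If $G$ is close enough to $aI$ and all $h_k$ are close enough to $h_*$, there is a ball $V$ around $x^*$ such that the following holds for $x^0\in V$. If the quadratic run does not exit, Algorithm 2 coincides with it, keeps full support and converges to $x^*$. If it first exits at iteration $k$, then Algorithm 2 has $\eta_k=0$, satisfies $x^j_0=0$ for all $j>k$, and converges to $\bar x$.
\end{lemma}
\begin{proof}
For $0\le t\le s$ the matrix $I-(1+t)G/h_k$ is close to $\frac{s-t}{1+s}I$. So it and its principal submatrices have norm at most $2/3$. All iterates, points $y^k$ and trial points of the quadratic run therefore stay in $V$, where $\|\cdot\|_0$ is constant. The threshold equals $1$ when $h_k$ is minimal, and otherwise takes one of finitely many smaller values. For small $V$ the two runs thus agree until an exit.

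At the exit, IHT deletes coordinate $0$ only. Every trial point $y^k+td^k$ restores it with a value close to $-t$, which increases $\Phi^0$ by approximately $\lambda+\frac a2((1+t)^2-1)>0$. Hence $\eta_k=0$. Both $x^{k+1}$ and $\bar x$ are close to $(0,2,\dots,2)$. At nearby points of the hyperplane, the vector to be thresholded is close to $(1/(1+s),2,\dots,2)$ and the threshold is close to $1$. So the iterates stay on the hyperplane, where the principal submatrices above contract them to $\bar x$.
\end{proof}

\begin{corollary}\label{limit}
There are a rational instance with a diagonal $4\times4$ matrix $A$ and an algebraic periodic sequence $h_k$, arbitrarily close to a constant, for which it is undecidable whether Algorithm 2 converges to $x^*$ from a given rational point. No computable function of the starting point bounds the identification time. If $J\ge2$, it is also undecidable whether $\eta_+>0$.
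\end{corollary}
\begin{proof}
Apply Theorem \ref{periodic} to the machine of Proposition \ref{minsky}, with $A=G^{1/2}$ and a small rational $\varsigma$. In the quadratic run $y^k_0-1=(1/a_0-1/h_k)g_0$. By part (c), the run exits exactly when the machine halts. Lemma \ref{exit} gives the first claim, and the third follows because $\eta_k\ge s_2$ in the quadratic run. A bound on the identification time would decide halting by a finite simulation.
\end{proof}

Our last result uses a constant $h$ and any prescribed rational list, so it applies to Algorithm 2 exactly as it is stated in \cite{SCJ}.

\begin{theorem}[A riddled basin]\label{riddled}
There is an algebraic instance with $N=3$ and constant $h$ such that, for every $\varepsilon\in(0,1)$, some nonempty bounded open set $\Omega$ has the following properties.
\begin{enumerate}
\item[(a)] The set $\Omega_*$ of points of $\Omega$ from which Algorithm 2 converges to $x^*$ has Lebesgue measure at least $(1-\varepsilon)|\Omega|$.
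\item[(b)] From every point of a dense open subset of $\Omega$, Algorithm 2 converges to $\bar x\ne x^*$.
\item[(c)] A real-number machine that outputs only valid upper bounds on the identification time fails to halt at almost every point of $\Omega_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma \ref{twoway} take $u=-\epsilon$ and $(\mu_0,\mu_1,\mu_2)=(-2\epsilon,-\kappa\epsilon,\epsilon)$, for a small rational $\epsilon>0$. Put
\[
\gamma=\sqrt{\frac{1+\kappa}{2-\kappa}},\qquad r=\gamma\frac{g_2}{g_0},\qquad w=\frac{g_1}{g_0},\qquad
\theta=\frac{\hat u-\epsilon}{\hat u+2\epsilon},\qquad\theta'=\frac{\hat u+\kappa\epsilon}{\hat u+2\epsilon}.
\]
Since $\mu_1=\kappa u$, the test does not involve $g_1$. The quadratic run preserves the sign of $g_0$ and acts by
\begin{equation}\label{rotation}
(r,w)\mapsto\begin{cases}(-2r,\,(\kappa-1)w),&|r|\le1,\\(\theta r,\,\theta'w),&|r|>1.\end{cases}
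\end{equation}
The number $\theta$ is rational and lies in $(\frac12,1)$, so $\log\theta/\log2$ is irrational.

In the eigenbasis, $y^k-x^*$ has coordinates $(1/a_i-1/h)g_i$. Choose an algebraic orthogonal matrix of eigenvectors whose row $0$ is a positive multiple of
\[
\Big(\frac{2}{1/a_0-1/h},\ \frac{-1}{1/a_1-1/h},\ \frac{-\gamma}{1/a_2-1/h}\Big),
\]
and let $A=G^{1/2}$. Then $y^k_0-1$ is a positive multiple of $g_0(2-w-r)$. For small $\delta\in(0,1)$ the set
\[
\Omega=\{0<g_0<\delta,\ 0<w<\delta,\ \theta<r<1\}
\]
lies in the ball of Lemma \ref{exit}. Write $(r_k,w_k)$ for the iterates of $(r,w)$ under \eqref{rotation}. A run from $\Omega$ exits exactly when $r_k+w_k>2$ for some $k$. With $\vartheta=\max\{\kappa-1,\theta'\}<1$, induction gives
\[
\theta<|r_k|\le2,\qquad 0<w_k<\vartheta^k\delta,\qquad r_k=(-2)^i\theta^{k-i}r\quad\text{for some }0\le i\le k .
\]

(a) An exit at iteration $k$ requires $2-\vartheta^k\delta<2^i\theta^{k-i}r\le2$ for some $i$. The coefficient of $r$ then exceeds $1$, so $r$ lies in one of at most $k+1$ intervals of length at most $\vartheta^k\delta$. Their total length over all $k$ is at most $\delta/(1-\vartheta)^2$. In the coordinates $(g_0,w,r)$ the density of Lebesgue measure does not depend on $r$. Hence the exiting points make up a fraction of at most $\delta/((1-\theta)(1-\vartheta)^2)$ of $\Omega$, which is below $\varepsilon$ for small $\delta$.

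(b) The numbers $\zeta=2^{1-i}\theta^{-j}$, with $i,j\in\mathbb N$ and $i$ even, are dense in $(0,\infty)$. Take one in $(\theta,1)$, let $r$ be slightly smaller, and put $k=i+j$. Consecutive terms of the sequence $2^m\theta^{k-m}r$, $0\le m\le k$, have ratio $2/\theta$, so at most one of them lies in $(\theta,2]$. Therefore $r_k=2^i\theta^jr=2r/\zeta$ and $w_k=(\kappa-1)^i(\theta')^jw$. Given $w>0$, we get $r_k+w_k>2$ for all $r<\zeta$ close enough to $\zeta$, and this persists for nearby $w$ and $g_0$. So every open subset of $\Omega$ contains an open set of exiting points.

(c) Given such a machine, check that $x^0\in\Omega$, compute the bound, run Algorithm 2 up to it, and accept if the support is still full. The accepted set consists of the points of $\Omega_*$ at which the machine halts. It is a countable union of semialgebraic sets. By (b) each has empty interior, and hence measure zero.
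\end{proof}

\begin{remark}
In Corollary \ref{limit} and Theorem \ref{riddled} one coordinate of $x^*$ lies exactly on the threshold. The hypotheses of \cite{SCJ} and of Proposition \ref{plain} allow this, but we claim nothing for generic $\lambda$. Theorems \ref{periodic} and \ref{stationary} involve no thresholding.
\end{remark}

\section{Conclusion}
The extrapolating Armijo test alone makes gradient descent on a well-conditioned quadratic a universal computer. It also removes the predictability of IHT, even though the iterates still converge. Our simulations store the program either in a periodic gradient step or in the trial list. When the step is constant and the list is geometric, we prove undecidability only in the real-number model. Whether Turing undecidability holds in that case for algebraic inputs remains open, as does universality in three variables.

\small
\begin{thebibliography}{99}
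\bibitem{SCJ} T. Sun, L. Cheng, H. Jiang, A note on the convergence of nonconvex line search, arXiv preprint, March 2016.
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91--129.
\bibitem{Akaike} H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, Ann. Inst. Statist. Math. 11 (1959) 1--16.
\bibitem{Forsythe} G. E. Forsythe, On the asymptotic directions of the $s$-dimensional optimum gradient method, Numer. Math. 11 (1968) 57--76.
\bibitem{AFV} F. J. Arag\'on Artacho, R. M. T. Fleming, P. T. Vuong, Accelerating the DC algorithm for smooth functions, Math. Program. 169 (2018) 95--118.
\bibitem{AKT} H. Abbaszadehpeivasti, E. de Klerk, A. Taylor, On the convergence rate of the boosted difference-of-convex algorithm (DCA), arXiv:2510.16569.
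\bibitem{NSH} J. Nutini, M. Schmidt, W. Hare, ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern?, Optim. Lett. 13 (2019) 645--655.
\bibitem{PWZ} L. Pronzato, H. P. Wynn, A. A. Zhigljavsky, Dynamical Search, Chapman \& Hall/CRC, 2000.
\bibitem{DA} K. van den Doel, U. Ascher, The chaotic nature of faster gradient descent methods, J. Sci. Comput. 51 (2012) 560--581.
\bibitem{LM} S. Liang, G. Mont\'ufar, Gradient descent with large step sizes: Chaos and fractal convergence region, arXiv:2509.25351.
\bibitem{Welper} G. Welper, Universality of gradient descent neural network training, arXiv:2007.13664.
\bibitem{LBK} Y. Lee, H. Boche, G. Kutyniok, Computability of optimizers, arXiv:2301.06148.
\bibitem{AYYK} J. C. Alexander, J. A. Yorke, Z. You, I. Kan, Riddled basins, Internat. J. Bifur. Chaos 2 (1992) 795--813.
\bibitem{KCG} P. Koiran, M. Cosnard, M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113--128.
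\bibitem{OGY} E. Ott, C. Grebogi, J. A. Yorke, Controlling chaos, Phys. Rev. Lett. 64 (1990) 1196--1199.
\bibitem{Minsky} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{HW} G. H. Hardy, E. M. Wright, An Introduction to the Theory of Numbers, 5th ed., Oxford University Press, 1979.
\bibitem{BSS} L. Blum, M. Shub, S. Smale, On a theory of computation and complexity over the real numbers, Bull. Amer. Math. Soc. 21 (1989) 1--46.
\bibitem{BD} T. Blumensath, M. E. Davies, Iterative thresholding for sparse approximations, J. Fourier Anal. Appl. 14 (2008) 629--654.
\end{thebibliography}

\end{document}
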